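\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\pd}{pd}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\res}{res}

\title{Symmetric Determinantal Representations and Minimal Bessmertny{\u\i} Realizations over Perfect Fields of Characteristic 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In characteristic $2$, not every polynomial is the determinant of an affine linear symmetric matrix pencil. Grenet, Monteil, and Thomass\'e characterized the multilinear polynomials that are, and left the general problem open. Over perfect fields, we solve it for all polynomials in at most three variables and for all normal hypersurfaces in any number of variables. In at most three variables, and for smooth hypersurfaces, a representation of $P$ exists if and only if the third logarithmic derivatives of $P$ vanish. For normal hypersurfaces there is exactly one further condition: an explicit module must have projective dimension at most one. The proof also shows that a symmetrically realizable matrix function in at most three variables, or with a smooth pole polynomial, has a symmetric Bessmertny{\u\i} realization without hidden modes. This is false in every other characteristic. Finally, for a normal projective hypersurface of degree $d$, we decide by linear algebra whether a symmetric representation of size $d$ exists, and we prove that it is unique up to congruence.
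\end{abstract}

{\small\noindent\textit{MSC2020:} Primary 15A54; Secondary 14M12, 15A22, 12H05, 13C14, 93B15, 93B20}

\section{Introduction}
Fix a field $\F$ of characteristic $2$ and indeterminates $z=(z_1,\ldots,z_n)$. We write $R=\F[z]$, $K=\F(z)$, $z^2=(z_1^2,\ldots,z_n^2)$, and $z_0=1$. The formal partial derivatives $\partial_i=\partial/\partial z_i$ are linear over $\F(z^2)$ and satisfy $\partial_i^2=0$.

\begin{definition}
A \textbf{symmetric pencil} is a matrix $A=A_0+z_1A_1+\cdots+z_nA_n$ with symmetric $A_i\in\F^{m\times m}$. It is a \textbf{symmetric determinantal representation (SDR)} of $P\in R$ if $\det A=P$. It is a \textbf{symmetric Bessmertny{\u\i} realization (SBR)} of $F\in K^{k\times k}$ if, for a $2\times2$ block partition with $\det A_{22}\neq0$,
\[
F=A/A_{22}:=A_{11}-A_{12}A_{22}^{-1}A_{21}.
\]
An SBR with $A_0=0$ is called \textbf{homogeneous (hSBR)}.
\end{definition}

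The functions with an SBR were determined by Elsinger, Orzel, and Welters \cite{EOW26}. Sinha Babu and Welters \cite[Theorem 1, Lemmas 1 and 2, Corollary 2]{SW26} found a proof by differential algebra, which puts the result in the following form.

\begin{theorem}[\cite{EOW26,SW26}]\label{thm:known}
A symmetric matrix $F\in K^{k\times k}$ has an SBR if and only if its diagonal entries belong to
\[
\cS:=\sum_{i=0}^n z_i\F(z^2)=\{f\in K:\partial_i\partial_jf=0\text{ for all }i,j\}.
\]
\end{theorem}

The corresponding problem for determinants is older. In characteristic different from $2$, every polynomial has an SDR \cite{HMV06,GKKP11,Qua12}. In characteristic $2$, Grenet, Monteil, and Thomass\'e \cite{GMT13} showed that $z_1z_2+z_3$ has none, and they characterized the multilinear polynomials with an SDR over a finite field. The general characterization was left open there and is recorded as open in \cite[Sec.\ 1]{EOW26}. The difficulty is that a Schur complement is a quotient of determinants, so unwanted factors may cancel in an SBR, whereas an SDR must avoid them altogether.

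Our approach is to study all functions with an SBR that have a given denominator $P$. We need three notions.

\begin{definition}
Let $P\in R$ be nonzero.
\begin{itemize}
\item[(i)] We say that $P$ \textbf{satisfies (D)} if $\partial_iP/P\in\cS$ for every $i$. Equivalently, for all $i<j<k$,
\begin{equation}
P\,\partial_i\partial_j\partial_kP+\partial_iP\,\partial_j\partial_kP+\partial_jP\,\partial_i\partial_kP+\partial_kP\,\partial_i\partial_jP=0.\tag{D}
\end{equation}
\item[(ii)] The \textbf{differential ideal} $[P]\subseteq R$ is generated by $P$ and all its iterated partial derivatives. Its height is denoted by $\hgt[P]$, with $\hgt R=\infty$.
\item[(iii)] The \textbf{numerator module} of $P$ is the finitely generated $\F[z^2]$-module
\[
\cN(P)=\{Q\in R:Q/P\in\cS\}=\{Q\in R:\partial_i\partial_j(PQ)=0\text{ for all }i,j\}.
\]
Its projective dimension is denoted by $\pd\cN(P)$.
\end{itemize}
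\end{definition}

Suppose $\F$ is perfect. The zeros of $[P]$ are singular points of the hypersurface $P=0$. Hence $[P]=R$ if this hypersurface is smooth, and $\hgt[P]\geq3$ if it is normal. We also have $[P]=R$ for every nonzero multilinear $P$. (By Fedder's criterion \cite{Fed83}, the zero set of $[P]$ is exactly the locus where the hypersurface is not $F$-pure.) Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\F$ be perfect and let $P\in R$ be nonzero. Then:
\begin{itemize}
\item[(a)] $P$ satisfies {\upshape(D)} if and only if $g^2P$ has an SDR for some nonzero $g\in R$.
\item[(b)] If $n\leq3$ or $[P]=R$, then $P$ has an SDR if and only if it satisfies {\upshape(D)}.
\item[(c)] If $\hgt[P]\geq3$, then $P$ has an SDR if and only if it satisfies {\upshape(D)} and $\pd\cN(P)\leq1$.
\end{itemize}
\end{theorem}

Thus, over a perfect field, every polynomial in two variables has an SDR, and in three variables a single identity decides the question. The module $\cN(P)$ is the kernel of an explicit polynomial matrix, so over a finite field (c) can be tested with Gr\"obner bases. Its second condition is needed as soon as $n=4$ (Example \ref{ex:four}). For $n\geq4$ and $\hgt[P]\leq2$ we also obtain a necessary and sufficient condition (Theorem \ref{thm:general}), but it is not an explicit test.

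We give three applications. The first concerns minimality. Define the \textbf{pole polynomial} $\Delta_F$ of $F\in K^{k\times k}$ as the least common denominator of all its minors. Every minor of $A/A_{22}$ is a minor of $A$ divided by $\det A_{22}$. Therefore $\Delta_F$ divides $\det A_{22}$ in every realization of $F$. A realization has \textbf{no hidden modes} if the quotient is constant.

\begin{theorem}\label{thm:hidden}
Let $\F$ be perfect and suppose $F\in K^{k\times k}$ has an SBR. Then:
\begin{itemize}
\item[(a)] If $n\leq3$ or $[\Delta_F]=R$, then $F$ has an SBR with no hidden modes.
\item[(b)] If $\hgt[\Delta_F]\geq3$, then $F$ has an SBR with no hidden modes if and only if $\pd\cN(\Delta_F)\leq1$.
\end{itemize}
\end{theorem}

In every other characteristic, (a) already fails for $z_1/z_2$ (Example \ref{ex:odd}).

The second application is to the classical problem in which the size of the matrix equals the degree.

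\begin{theorem}\label{thm:size}
Let $\F$ be perfect, $n\geq2$, and let $P$ be a form of degree $d\geq1$ with $\hgt[P]\geq3$. Choose $\xi,\eta\in\overline\F^{\,n}$ such that $P(\xi+t\eta)$ has $d$ distinct roots, as it does for a general choice. Then:
\begin{itemize}
\item[(a)] $P$ is the determinant of a symmetric $d\times d$ matrix of linear forms over $\F$ if and only if $\cN(P)$ contains forms $Q_1,\ldots,Q_d$ of degree $d-1$ such that the $Q_a(\xi+t\eta)$ are linearly independent over $\overline\F$.
\item[(b)] In that case the matrix is unique up to congruence over $\F$. It is congruent to $PC^{-1}$, where $C_{ab}$ is the unique form of degree $d-1$ with $C_{ab}^2\equiv Q_aQ_b\pmod P$.
\item[(c)] In that case every $F$ with an hSBR and with $\Delta_F=P$ has an hSBR in which $A_{22}$ has size $d$, the least possible.
\end{itemize}
\end{theorem}

The third is a determinantal counterpart of the field extension theorem \cite[Theorem 3]{SW26}. The authors of \cite{GMT13} expected extension of scalars to be irrelevant for SDRs and confirmed this in the multilinear case.

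\begin{theorem}\label{thm:descent}
Let $\F$ be perfect, and let $P\in R$ be nonzero with $n\leq3$ or $\hgt[P]\geq3$. If $P$ has an SDR over an extension field of $\F$, possibly using additional indeterminates, then it has an SDR over $\F$ in $z_1,\ldots,z_n$.
\end{theorem}

Theorems \ref{thm:main}(b) and \ref{thm:descent} fail over every imperfect field of characteristic $2$ (Example \ref{ex:imperfect}).

Let us indicate what we take from earlier work. The relation between symmetric matrices of forms and self-dual Cohen--Macaulay sheaves is classical \cite{Bea00,Ish14}. It does not decide whether such a sheaf exists, and in characteristic $2$ a symmetric polynomial matrix need not have a symmetric linearization. For smooth plane curves, the uniqueness in Theorem \ref{thm:size} is known, and existence over $\overline\F$ is equivalent to the Jacobian being ordinary \cite{SV87,II17}. These results rest on Mumford's canonical theta characteristic \cite{Mum71}, whose role is played here by a quotient of $\cN(P)$. The passage from $C$ to $PC^{-1}$ is Dixon's method \cite{Dix02}. The quadratic equations (D) are related to the spinor relations among principal minors studied in \cite{vGM19}. We also use linking forms \cite{Wal63}, characteristic vectors of symmetric forms, and the residue construction of symmetric realizations in one variable \cite{Fuh83}. The new points are that the condition of Theorem \ref{thm:known} forces a self-dual module to exist (Proposition \ref{prop:exists}) and determines it when $\hgt[P]\geq3$ (Proposition \ref{prop:canonical}).

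The paper proceeds as follows. Secs.\ \ref{sec:diff} and \ref{sec:schur} contain the differential algebra and the Schur complement identities that we need. In Sec.\ \ref{sec:pole} we develop our main tool, pole forms. Theorems \ref{thm:main}--\ref{thm:descent} are proved in Secs.\ \ref{sec:pfmain}--\ref{sec:pfdescent}, and the counterexamples are collected in an appendix. For depth, regular sequences, and the Auslander--Buchsbaum formula we refer to \cite{BH98}. We also use the Quillen--Suslin theorem, that finitely generated projective modules over a polynomial ring over a field are free \cite{Lam06}.

\section{Differential Algebra}\label{sec:diff}
From now until the appendix, $\F$ is perfect. The letter $p$ denotes an irreducible polynomial, taken up to a constant factor. We write $R_p$ for the localization of $R$ at the prime ideal $(p)$ and $v_p$ for its valuation.

Every $f\in K$ has a unique expansion
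\[
f=\sum_{S\subseteq\{1,\ldots,n\}}f_S^2\prod_{i\in S}z_i,\qquad f_S\in K.
\]
Set $\pi_0(f)=f_\emptyset$ and $\pi_i(f)=f_{\{i\}}$. These maps are additive and satisfy $\pi_i(c^2f)=c\,\pi_i(f)$. They preserve $R$, and they preserve $R_p$ because $a/s=as/s^2$. For $f\in\cS$ we have
\begin{equation}\label{eq:coords}
f=\sum_{i=0}^nz_i\pi_i(f)^2,\qquad \pi_i(f)^2=\partial_if\ \ (i\geq1),\qquad \pi_0(f)^2=f+\sum_{j=1}^nz_j\partial_jf.
\end{equation}
For a symmetric matrix $X$ over $K$ and a vector $x$,
\begin{equation}\label{eq:diag}
x^TXx=\sum_ax_a^2X_{aa}.
\end{equation}
So if $X$ has its diagonal in $\cS$, then so does every $Y^TXY$. In particular so does $X^{-1}=X^{-1}XX^{-1}$, when it exists.

For $P\neq0$ put
\[
h_i(P)=\partial_iP/P\quad(1\leq i\leq n),\qquad h_0(P)=\sum_{j=1}^nz_jh_j(P).
\]
Then $h_i(P)$ is the sum of the $h_i(p)$ over the irreducible factors $p$ of odd multiplicity in $P$. An irreducible $p$ is not a square, so $\partial_kp\neq0$ for some $k$. For this $k$, comparison of degrees gives $v_p(h_k(p))=-1$.

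The first lemma says that a function in $\cS$ can have a simple pole along $p$ in essentially one way.

\begin{lemma}\label{lem:simple}
Let $f\in\cS$ with $v_p(f)=-1$, and set $c_i=\pi_i(f)/f$. Then:
\begin{itemize}
\item[(i)] $c_i\in R_p$ and $c_i^2f\equiv h_i(p)\pmod{R_p}$ for $0\leq i\leq n$.
\item[(ii)] Every $f'\in\cS$ with $v_p(f')\geq-1$ is congruent modulo $R_p$ to $c^2f$ for some $c\in R_p$.
\item[(iii)] $p$ satisfies {\upshape(D)}.
\end{itemize}
\end{lemma}
\begin{proof}
(i): Since $pf$ is a unit of $R_p$, we have $\partial_if/f\equiv h_i(p)\pmod{R_p}$ for $i\geq1$. The congruences now follow from \eqref{eq:coords}. They give $v_p(c_i^2f)\geq-1$, so $c_i\in R_p$.

(ii): If $f'\in R_p$, take $c=0$. Otherwise choose $k$ with $v_p(h_k(p))=-1$. By (i), both $f$ and $f'$ are congruent to $h_k(p)$ times the square of a unit.

(iii): By (i), $h_i(p)\in\cS+R_p$. Hence $\partial_j\partial_kh_i(p)$ has no pole along $p$, and it has no other poles. It is therefore a polynomial. For $i\geq1$ it has negative degree, so it is zero.
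\end{proof}

This gives the geometric meaning of (D). Condition (iii) below says that the Gauss map $[\partial_1p:\cdots:\partial_np]$ of the hypersurface $p=0$ has zero differential; such maps are studied in \cite{FFK10}.

\begin{proposition}\label{prop:gauss}
For nonzero $P\in R$ the following are equivalent:
\begin{itemize}
\item[(i)] $P$ satisfies {\upshape(D)}.
\item[(ii)] Every irreducible factor $p$ of odd multiplicity in $P$ satisfies {\upshape(D)}.
\item[(iii)] For every such $p$, all products $\partial_ip\,\partial_jp$ are squares in the field $R_p/pR_p$.
\end{itemize}
\end{proposition}
\begin{proof}
Assume (i) and let $p$ have odd multiplicity. Some $f=h_k(P)\in\cS$ has a simple pole along $p$. Lemma \ref{lem:simple} gives (ii), and also $\partial_ip\,\partial_jp\equiv(c_ic_jpf)^2\pmod{pR_p}$, which is (iii). The implication (ii)$\Rightarrow$(i) is clear.

Assume (iii), and say $\partial_np\neq0$. In $R_p/pR_p$ write $\partial_jp/\partial_np=a_j^2$. The relation $dp=0$ shows that $z_n+\sum_{j=1}^{n-1}a_j^2z_j$ has zero differential in this field. It is therefore a square $a_0^2$. Lift the $a_j$ to $R_p$ and put $w=z_n+\sum_{j=0}^{n-1}a_j^2z_j\in\cS\cap pR_p$. As $\partial_nw=1$, we have $v_p(w)=1$. Lemma \ref{lem:simple}(iii), applied to $1/w=w/w^2\in\cS$, gives (ii).
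\end{proof}

Let $R$ act on $\cS$ by $c*f=c^2f$. Squaring is a ring isomorphism $R\to\F[z^2]$, and under it $Q\mapsto Q/P$ identifies $\cN(P)$ with the $R$-module $\cS\cap P^{-1}R$. Define
\[
\Theta(P)=(\cS\cap P^{-1}R)/(\cS\cap R).
\]
This is an additive subgroup of $K/R$, and it is always given the action $*$. The module $\cS\cap R$ is free on $z_0,\ldots,z_n$, so the long exact sequence for $\operatorname{Ext}$ gives
\begin{equation}\label{eq:pd}
\pd\Theta(P)\leq1\iff\pd\cN(P)\leq1.
\end{equation}

\begin{lemma}\label{lem:free}
Suppose $P$ satisfies {\upshape(D)}, and let $\fm$ be a maximal ideal of $R$ not containing $[P]$. Then $(\cS\cap P^{-1}R)_\fm$ is free, and $\Theta(P)_\fm$ is generated by $h_1(P),\ldots,h_n(P)$. In particular, $\cN(P)$ is projective if $[P]=R$.
\end{lemma}
\begin{proof}
Let $a\in\overline\F^{\,n}$ be a zero of $\fm$. For $T\subseteq\{1,\ldots,n\}$ put $\partial^T=\prod_{i\in T}\partial_i$ and $\rho_T=(\partial^TP)(a)$, and give $T$ the weight $\sum_{i\in T}2^i$. Some $\rho_T$ is nonzero. Let $S$ be the set of least weight with $\rho_S\neq0$. Define elements of $\cN(P)$ and index sets by
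\[
(Q_0,T_0)=(P,S),\qquad (Q_j,T_j)=\begin{cases}(z_jP,\ S\cup\{j\}),&j\notin S,\\(\partial_jP,\ S\setminus\{j\}),&j\in S.\end{cases}
\]
We claim that $\delta=\det[\partial^{T_i}Q_j]_{i,j=0}^n$ does not vanish at $a$. Column operations replace $z_jP$ by $(z_j-a_j)P$. At $a$, the value of $\partial^T((z_j-a_j)P)$ is $\rho_{T\setminus\{j\}}$ if $j\in T$, and zero otherwise. The value of $\partial^T\partial_jP$ is $\rho_{T\cup\{j\}}$ if $j\notin T$, and zero otherwise. Thus column $j$ has the entry $\rho_S$ in row $T_j$ and zeros in all rows of smaller weight. So $\delta(a)=\rho_S^{n+1}\neq0$.

The $\partial^T$ are linear over $\F(z^2)$, so the $Q_j$ are linearly independent over this field. They form a basis of the $(n+1)$-dimensional space $P\cS$. If $Q=\sum_jc_j^2Q_j\in\cN(P)$ with $c_j\in K$, Cramer's rule gives $\delta c_j^2\in R$, and hence $\delta c_j\in R$. So the $Q_j/P$ are a basis of $(\cS\cap P^{-1}R)_\fm$. Each of them is $1$, some $z_j$, or some $h_j(P)$, which proves the lemma.
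\end{proof}

\section{Schur Complement Algebra}\label{sec:schur}
Call a matrix over $R$ \textbf{admissible} if it is symmetric with diagonal in $\cS$. The determinantal half of the next lemma is \cite[Theorem 3.5]{GMT13}. That theorem also shows that our notion of SDR agrees with the one in which each entry is a constant or a variable.

\begin{lemma}\label{lem:linear}
If $A$ is admissible, then $\det A$ has an SDR. If $A$ is partitioned with $\det A_{22}\neq0$, then $A/A_{22}$ has an SBR $\widetilde A$ with $\det\widetilde A_{22}=\det A_{22}$.
\end{lemma}
\begin{proof}
Every polynomial matrix $C$ can be written as $UN^{-1}V$, with $U,V$ constant and $N$ an upper unitriangular pencil. Indeed, a monomial is a corner entry of the inverse of a bidiagonal such pencil, and sums are obtained from block diagonal pencils. For a symmetric pencil $D$, put
\[
L=\begin{bmatrix}D&N^T\\N&0\end{bmatrix},\quad\text{so that}\quad \det L=1,\quad L^{-1}=\begin{bmatrix}0&N^{-1}\\N^{-T}&N^{-T}DN^{-1}\end{bmatrix}.
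\]
With $D=0$ and $Y^T=[\,U\ \ V^T\,]$ we get $Y^TL^{-1}Y=C+C^T$. With $D=z_iU^TU$ and $Y^T=[\,0\ \ V^T\,]$ we get $Y^TL^{-1}Y=z_iC^TC$. By \eqref{eq:coords}, an admissible matrix is a sum of matrices of these two types. Taking direct sums, we obtain $A=Y^TL^{-1}Y$ with $Y$ constant and $L$ a symmetric pencil of determinant $1$. The pencil
\[
\widetilde A=\begin{bmatrix}0&Y^T\\Y&L\end{bmatrix}
\]
satisfies $\widetilde A/L=A$, so $\det\widetilde A=\det A$. Let $\widetilde A_{22}$ be obtained by deleting the rows and columns that index $A_{11}$. Then $\widetilde A_{22}/L=A_{22}$, so $\det\widetilde A_{22}=\det A_{22}$. The quotient formula for Schur complements gives $\widetilde A/\widetilde A_{22}=A/A_{22}$.
\end{proof}

\section{Pole Forms}\label{sec:pole}
Let $\cE=\bigoplus_pK/R_p$ be the $R$-module of principal parts. Since $R=\bigcap_pR_p$, it contains $K/R$. We call the elements of $K/R$ \textbf{global}. Squaring and the maps $\pi_i$ act componentwise on $\cE$ and send global elements to global elements.

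\begin{definition}
A \textbf{pole form} is a finite direct sum $V=\bigoplus_pV_p$ of $R_p$-modules of finite length, with nondegenerate symmetric $R_p$-bilinear forms $b_p:V_p\times V_p\to K/R_p$, such that every $b_p(x,x)$ has a representative in $\cS$. We write $b=\bigoplus_pb_p:V\times V\to\cE$. The \textbf{determinant} of $V$ is $\prod_pp^{\operatorname{length}V_p}$, defined up to a constant factor.

For an $R$-submodule $M\subseteq V$, let $M^\#$ be the set of $x\in V$ such that $b(x,y)$ is global for all $y\in M$. We call $M$ \textbf{integral} if $M\subseteq M^\#$ and \textbf{self-dual} if $M=M^\#$. It is a \textbf{lattice} if it is finitely generated and its localization at each $(p)$ is $V_p$.
\end{definition}

By duality for modules of finite length over a discrete valuation ring, $b_p$ identifies $V_p$ with $\Hom(V_p,K/R_p)$. Let $M$ be a lattice and let $P$ be the determinant of $V$. A homomorphism $M\to K/R$ localizes to maps $V_p\to K/R_p$, so it equals $b(x,\cdot)$ for a unique $x\in V$. As $PV=0$, this gives
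\begin{equation}\label{eq:dual}
M^\#\cong\Hom_R(M,K/R)=\Hom_R(M,P^{-1}R/R).
\end{equation}
In particular, $M^\#$ is finitely generated.

\begin{example}\label{ex:forms}
Let $F\in K^{k\times k}$ be symmetric with diagonal in $\cS$. Put
\[
V_p=R_p^k/\{x\in R_p^k:Fx\in R_p^k\},\qquad b_p(x,y)=x^TFy.
\]
By \eqref{eq:diag} this is a pole form. The Smith--McMillan form of $F$ over $R_p$ shows that its determinant is $\Delta_F$. The image of $R^k$ is an integral lattice.

Now take $F=A^{-1}$, where $A$ is admissible and $\det A\neq0$. Then $V_p=R_p^k/AR_p^k$, the determinant is $\det A$, and the lattice is $M=R^k/AR^k$. So $\pd M\leq1$. Every homomorphism $M\to K/R$ has the form $x\mapsto x^Ty$ with $Ay\in R^k$, and thus equals $b(\cdot,Ay)$. Hence $M$ is self-dual.
\end{example}

\subsection{Existence of Self-Dual Lattices}
Let $V$ be a pole form with determinant $P$. In characteristic $2$ the map $x\mapsto b(x,x)$ is additive, so $x\mapsto\pi_i(b_p(x,x))$ is $R_p$-linear. There are therefore unique \textbf{characteristic vectors} $u_0,\ldots,u_n\in V$ such that, for all $x\in V$,
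\begin{equation}\label{eq:wu}
b(x,u_i)=\pi_i(b(x,x)),\qquad b(x,x)=\sum_{i=0}^nz_i\,b(x,u_i)^2.
\end{equation}
The key fact is that $b(u_i,u_i)$ depends only on $P$.

\begin{lemma}\label{lem:key}
The determinant $P$ satisfies {\upshape(D)}, and $b(u_i,u_i)=h_i(P)$ in $\cE$ for $0\leq i\leq n$.
\end{lemma}
\begin{proof}
Fix $p$, work in $V_p$, and let $\ell$ be its length. The $p$-component of $h_i(P)$ is $\ell\,h_i(p)$. Let $J\subseteq V_p$ be a submodule that is maximal subject to $b_p(J,J)=0$. By \eqref{eq:wu}, $u_i\in J^\perp$. The quotient $V'=J^\perp/J$ is a pole form of length $\ell-2\operatorname{length}J$, and its characteristic vectors are the images of the $u_i$.

By maximality of $J$, the additive map $x\mapsto b_p(x,x)$ is injective on $V'$. If $p^eV'=0$ with $e\geq2$, this map vanishes on $p^{e-1}V'$. Hence $pV'=0$.

If $V'=0$, then $\ell$ is even and $b_p(u_i,u_i)=0$, as required. Otherwise choose $0\neq x\in V'$. Then $b_p(x,x)$ is represented by some $f\in\cS$ with $v_p(f)=-1$. For $y\in V'$, Lemma \ref{lem:simple}(ii) gives $b_p(y,y)=b_p(cx,cx)$ for some $c\in R_p$, so $y=cx$. Thus $V'$ has length one and $\ell$ is odd. With $c_i=\pi_i(f)/f$ we have $b_p(x,c_ix)=\pi_i(f)$, so $u_i=c_ix$ in $V'$. Lemma \ref{lem:simple}(i) now gives $b_p(u_i,u_i)=c_i^2f=h_i(p)$.

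Finally, Lemma \ref{lem:simple}(iii) shows that $p$ satisfies (D) whenever $\ell$ is odd. Hence $P$ satisfies (D).
\end{proof}

\begin{proposition}\label{prop:exists}
Every finitely generated integral submodule of a pole form is contained in a self-dual lattice. In particular, every pole form contains a self-dual lattice.
\end{proposition}
\begin{proof}
By \eqref{eq:wu}, $b(x,x)$ is global if and only if all the $b(x,u_i)$ are global. By Lemma \ref{lem:key} this applies to $x=u_j$, so every $b(u_j,u_i)$ is global. It also applies to every $x$ in the given submodule. We may therefore adjoin $u_0,\ldots,u_n$ and keep the submodule integral. The same equivalence yields the following extension property:
\begin{itemize}
\item[$(\ast)$] If $M$ is integral and contains all the $u_i$, then $M+Rx$ is integral for every $x\in M^\#$.
\end{itemize}

Let $M$ be such a module, finitely generated, and let $x\in V_p$. An element of the summand $K/R_p$ of $\cE$ is represented by $a/(sp^e)$ with $p\nmid s$. After multiplication by $s$ it becomes the global element $a/p^e$. Hence $sx\in M^\#$ for some $s\in R$ prime to $p$. We apply this and $(\ast)$ successively to finitely many generators of the $V_p$, and obtain an integral lattice $M_1$.

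Every integral module containing $M_1$ lies in the Noetherian module $M_1^\#$. So there is a maximal one. It is a lattice, and it is self-dual by $(\ast)$.
\end{proof}

\subsection{From Lattices to Matrices}

\begin{proposition}\label{prop:matrix}
Let $M$ be a self-dual lattice in a pole form with determinant $P$. Then:
\begin{itemize}
\item[(i)] There is an admissible matrix $A$ with $\det A=g^2P$ for some nonzero $g\in R$.
\item[(ii)] If $\pd M\leq1$, there is an admissible $A\in R^{d\times d}$ with $\det A=P$, and an isomorphism $M\cong R^d/AR^d$ carrying $b$ to the form $x^TA^{-1}y$.
\end{itemize}
\end{proposition}
\begin{proof}
If $P$ is constant, take $A=[P]_{1\times1}$. Otherwise put $t=z_n$. A substitution $z_i\mapsto z_i+t^{e_i}$ $(i<n)$ with rapidly increasing exponents makes the leading coefficient of $P$ in $t$ a nonzero constant. This substitution is an involutive automorphism of $R$. It preserves $\cS$, because every power of $t$ lies in $\cS$. So it preserves pole forms and admissibility. Multiplying one row and the corresponding column by a constant changes a determinant by an arbitrary nonzero constant. We may thus assume that $P$ is monic in $t$.

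Let $R'=\F[z_1,\ldots,z_{n-1}]$, with fraction field $K'$. Since $PM=0$, the module $M$ is finitely generated over $R'$. Expand elements of $P^{-1}R$ in $R'((t^{-1}))$, and let $\res$ denote the coefficient of $t^{-1}$. Each class $f\in P^{-1}R/R$ has a unique representative of negative degree in $t$, namely $\sum_{k\geq0}\res(t^kf)t^{-k-1}$. Composition with $\res$ is an isomorphism
\[
\Hom_R(M,P^{-1}R/R)\longrightarrow\Hom_{R'}(M,R').
\]
Its inverse sends $\lambda$ to $x\mapsto\sum_{k\geq0}\lambda(t^kx)t^{-k-1}$. Indeed, this last map is $R$-linear with values in $R'((t^{-1}))/R$, and its values are killed by $P$. By \eqref{eq:dual} and self-duality, the symmetric form $\beta=\res\circ\,b$ therefore identifies $M$ with $\Hom_{R'}(M,R')$.

Choose $x_1,\ldots,x_d\in M$ forming a basis of $M\otimes_{R'}K'$, and put
\[
G=[\beta(x_i,x_j)],\qquad H=[\beta(x_i,tx_j)],\qquad A=tG+H.
\]
These are symmetric matrices over $R$, and $T=G^{-1}H$ is the matrix of multiplication by $t$ on $M\otimes_{R'}K'$. The primary components of this $K'[t]$-module are the $V_p$. So $T$ has characteristic polynomial $P$, and $\det A=P\det G$.

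We claim that $A$ is admissible. The representatives of negative degree of the $b(x_i,x_j)$ form the matrix
\[
\Gamma=\sum_{k\geq0}GT^kt^{-k-1}=G(tI+T)^{-1}=GA^{-1}G.
\]
Each diagonal entry $\Gamma_{aa}$ lies in $\cS+R_p$ for every $p$. Hence $\partial_i\partial_j\Gamma_{aa}\in\bigcap_pR_p=R$. This derivative has negative degree in $t$, so it vanishes. Thus $\Gamma$ has diagonal in $\cS$. By \eqref{eq:diag}, so does $A=G\Gamma^{-1}G$, which proves the claim.

(i): At each height one prime of $R'$, the module $M$ is free and $\beta$ is unimodular. So $\det G$ has even valuation at every such prime. As $\F$ is perfect, $\det G$ is a square.

(ii): If $\pd M\leq1$, then $M$ has depth $n-1$ at every maximal ideal of $R$ in its support. Since $R/(P)$ is finite over $R'$, it also has depth $n-1$ at every maximal ideal of $R'$. By the Auslander--Buchsbaum formula it is projective over $R'$, and by the Quillen--Suslin theorem it is free. Take the $x_i$ to be an $R'$-basis. Then $\det G\in\F^\times$ and $M=R^d/(tI+T)R^d$. The map $x\mapsto Gx$ induces an isomorphism onto $R^d/AR^d$, and $(Gx)^TA^{-1}(Gy)=x^T\Gamma y$. Rescaling $x_1$ by a constant makes $\det G=1$.
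\end{proof}

Example \ref{ex:forms}, Proposition \ref{prop:matrix}(ii), and Lemma \ref{lem:linear} together give a criterion with no restriction on $P$.

\begin{theorem}\label{thm:general}
Over a perfect field of characteristic $2$, a nonzero polynomial has an SDR if and only if it is the determinant of a pole form containing a self-dual lattice of projective dimension at most one.
\end{theorem}

\subsection{The Canonical Lattice}
We now identify the self-dual lattice when $\hgt[P]\geq3$. This hypothesis makes $P$ squarefree, since $p^2\mid P$ implies $[P]\subseteq(p)$.

\begin{proposition}\label{prop:canonical}
Let $M$ be a self-dual lattice in a pole form $V$ with determinant $P$, and suppose $\hgt[P]\geq3$. Then $\kappa(x)=b(x,x)$ defines an isomorphism of $R$-modules $M\to\Theta(P)$.
\end{proposition}
\begin{proof}
The map $\kappa:V\to\cE$ is additive and satisfies $\kappa(cx)=c^2\kappa(x)$. It is injective, because each $V_p$ is nondegenerate of length at most one. For $x\in M$, equation \eqref{eq:wu} shows that the $b(x,u_i)$ are global. It follows that $u_i\in M^\#=M$. It also follows that $\kappa(x)$ is represented by a single element of $\cS$. Since $P\kappa(x)=0$, we get $\kappa(M)\subseteq\Theta(P)$.

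Let $f\in\Theta(P)$. Lemma \ref{lem:simple}(ii), applied at each $p\mid P$, gives $x\in V$ with $\kappa(x)=f$. We must show that $x\in M$. Consider the ideal $I=\{c\in R:cx\in M\}$, which contains $P$. If $\fm$ is a maximal ideal not containing $[P]$, Lemmas \ref{lem:free} and \ref{lem:key} give $s\notin\fm$ and $r_j\in R$ with
\[
\kappa(sx)=s^2f=\sum_jr_j^2h_j(P)=\kappa\Big(\sum_jr_ju_j\Big).
\]
By injectivity, $s\in I$. So every zero of $I$ is a zero of $[P]$, and $\hgt I\geq3$.

If $I=R$ we are done. Otherwise, since $R/(P)$ is Cohen--Macaulay, $I$ contains a sequence $c_1,c_2$ that is regular on $R/(P)$. Let $y\in M$ and $\varepsilon=b(x,y)$. Then $c_j\varepsilon$ is global and killed by $P$, say $c_j\varepsilon=a_j/P$ with $a_j\in R$. From $c_2a_1\equiv c_1a_2\pmod P$ we obtain $a_1\equiv c_1a\pmod P$ for some $a\in R$. Thus $c_1(\varepsilon-a/P)=0$. The components of $\varepsilon-a/P$ at $p\nmid P$ vanish, and $c_1$ is a unit in $R_p$ for $p\mid P$. So $\varepsilon=a/P$ is global. Hence $x\in M^\#=M$.
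\end{proof}

\begin{corollary}\label{cor:pd}
Let $M$ be a self-dual lattice in a pole form with determinant $P$. If $n\leq3$ or $[P]=R$, then $\pd M\leq1$. If $\hgt[P]\geq3$, then $\pd M\leq1$ if and only if $\pd\cN(P)\leq1$.
\end{corollary}
\begin{proof}
The last statement follows from Proposition \ref{prop:canonical} and \eqref{eq:pd}. With Lemmas \ref{lem:key} and \ref{lem:free}, it covers the case $[P]=R$.

By \eqref{eq:dual}, $M\cong\Hom_R(M,R/(P))$. Dualizing a presentation of $M$ shows that it is the kernel of a map between finite free $R/(P)$-modules. So it has depth at least $\min(2,n-1)$ at every maximal ideal in its support. For $n\leq3$ this minimum is $n-1$, and the Auslander--Buchsbaum formula gives $\pd M\leq1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
Suppose $g^2P$ has an SDR. By Example \ref{ex:forms} and Lemma \ref{lem:key}, it satisfies (D). So does $P$, since $h_i(g^2P)=h_i(P)$. If $P$ itself has an SDR and $\hgt[P]\geq3$, then Example \ref{ex:forms} and Corollary \ref{cor:pd} give $\pd\cN(P)\leq1$. This proves that all the stated conditions are necessary.

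Conversely, suppose $P$ satisfies (D), and write $P=q^2P_0$ with $P_0$ squarefree. For each $p\mid P_0$ choose $k$ with $\partial_kp\neq0$, and set
\begin{equation}\label{eq:standard}
V_p=R_p/pR_p,\qquad b_p(x,y)=xy\,h_k(p).
\end{equation}
By Proposition \ref{prop:gauss} this is a pole form, and its determinant is $P_0$. By Proposition \ref{prop:exists} it contains a self-dual lattice $M$. Proposition \ref{prop:matrix}(i) gives an admissible $A$ with $\det A=g^2P_0$. The matrix $\operatorname{diag}(A,q^2)$ is admissible with determinant $g^2P$, and Lemma \ref{lem:linear} proves (a).

Under the conditions of (b) or (c), either $n\leq3$ or we may take $P=P_0$. Corollary \ref{cor:pd} then gives $\pd M\leq1$. By Proposition \ref{prop:matrix}(ii) we may take $g=1$, which proves (b) and (c). \qed

\section{Proof of Theorem \ref{thm:hidden}}
Suppose $F$ has an SBR with no hidden modes. Its block $A_{22}$, after rescaling one row and the corresponding column, is an SDR of $\Delta_F$. The necessity in (b) thus follows from Theorem \ref{thm:main}(c).

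For the remaining statements, Theorem \ref{thm:known} lets us form the pole form of $F$ as in Example \ref{ex:forms}. Let $x_1,\ldots,x_k$ be the images of the standard basis vectors, so that $b(x_i,x_j)=F_{ij}$. By Proposition \ref{prop:exists} they lie in a self-dual lattice $M$. Corollary \ref{cor:pd} gives $\pd M\leq1$. Proposition \ref{prop:matrix}(ii) then provides an admissible $A$ with $\det A=\Delta_F$ and a polynomial matrix $Y$, whose columns represent the $x_i$, such that
\[
E=F+Y^TA^{-1}Y
\]
has entries in $R$. By \eqref{eq:diag}, $E$ is admissible. Hence $F$ is the Schur complement of $A$ in the admissible matrix
\begin{equation}\label{eq:system}
\begin{bmatrix}E&Y^T\\Y&A\end{bmatrix}.
\end{equation}
Lemma \ref{lem:linear} turns this into an SBR whose lower block has determinant $\Delta_F$. \qed

\section{Proof of Theorem \ref{thm:size}}
Recall that $P$ is squarefree. Consider symmetric polynomial matrices $C$ with the property
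\begin{itemize}
\item[$(\dagger)$] $C$ has rank at most one modulo each irreducible factor of $P$.
\end{itemize}
For such a matrix, $C_{ij}^2\equiv C_{ii}C_{jj}\pmod P$. As $R/(P)$ is reduced, $C$ is determined modulo $P$ by its diagonal.

Suppose also that $C$ is $d\times d$ and that its entries are forms of degree $d-1$. Restrict to the line $\xi+t\eta$, and let $\lambda_1,\ldots,\lambda_d$ be the roots of $P$ on it. Partial fractions give
\[
\frac{C(t)}{P(t)}=W\operatorname{diag}\Big(\frac1{P'(\lambda_k)(t-\lambda_k)}\Big)W^T,\qquad W_{ik}=\sqrt{C_{ii}(\lambda_k)}.
\]
Since $(\det W)^2=\det[C_{ii}(\lambda_k)]$, we conclude that
\begin{equation}\label{eq:line}
\det C(t)\neq0\iff C_{11}(t),\ldots,C_{dd}(t)\text{ are linearly independent over }\overline\F.
\end{equation}

(a): Let $P=\det A$, with $A$ a symmetric $d\times d$ matrix of linear forms. Then $C=\adj A$ satisfies $(\dagger)$ and $\det C=P^{d-1}$. Its diagonal entries lie in $\cN(P)$ by \eqref{eq:diag}, and their restrictions are independent by \eqref{eq:line}.

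Conversely, let $Q_1,\ldots,Q_d$ be as stated. Their restrictions span all polynomials of degree less than $d$, so they have no common root. Hence, for each $p\mid P$, some $Q_i/P$ has a simple pole along $p$. By Lemma \ref{lem:simple}(iii), $P$ satisfies (D).

Let $M$ be a self-dual lattice in the pole form \eqref{eq:standard}. By Proposition \ref{prop:canonical} there are $x_i\in M$ with $b(x_i,x_i)=Q_i/P$. Write $b(x_i,x_j)=C_{ij}/P$, with $C$ a symmetric polynomial matrix. Each $V_p$ with $p\mid P$ has length one, so $C$ satisfies $(\dagger)$ and $C_{ij}^2\equiv Q_iQ_j\pmod P$. The ring $R/(P)$ is graded and reduced, so the homogeneous components of $C_{ij}$ of degree other than $d-1$ vanish modulo $P$. Discard them. Then $C$ is the matrix described in (b), and $C_{ii}=Q_i$.

By $(\dagger)$ and the Smith form over each $R_p$, every $j\times j$ minor of $C$ is divisible by $P^{j-1}$. Comparing degrees, $\det C=\gamma P^{d-1}$ with $\gamma\in\F$, and $\gamma\neq0$ by \eqref{eq:line}. Therefore
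\[
PC^{-1}=\gamma^{-1}P^{2-d}\adj C
\]
is a symmetric matrix of linear forms with determinant $P/\gamma$. Multiplying its first row and column by $\sqrt\gamma$ makes the determinant $P$.

(b): Let $A$ be any symmetric $d\times d$ matrix of linear forms with determinant $P$. Proposition \ref{prop:canonical}, applied to $R^d/AR^d$, shows that every $Q\in\cN(P)$ satisfies
\begin{equation}\label{eq:generate}
Q\equiv y^T(\adj A)y=\sum_iy_i^2(\adj A)_{ii}\pmod P
\end{equation}
for some $y\in R^d$. If $Q$ is a form of degree $d-1+2e$, we may replace $y$ by its homogeneous component of degree $e$. Applying this to $Q_1,\ldots,Q_d$ gives a constant matrix $Y$ such that $Y^T(\adj A)Y$ has the same diagonal as $C$ modulo $P$. Both matrices satisfy $(\dagger)$ and have entries of degree $d-1$, so they are equal. Thus $Y$ is invertible and $A=Y(PC^{-1})Y^T$.

(c): The function $F$ is homogeneous of degree one. Since $\Delta_F=P$, the matrix $PF$ is polynomial and satisfies $(\dagger)$. Its diagonal entries are forms of degree $d+1$ in $\cN(P)$. By \eqref{eq:generate} there is a matrix $Y$ of linear forms such that $PF$ and $Y^T(\adj A)Y$ have the same diagonal modulo $P$. By $(\dagger)$ they agree modulo $P$. So $E=F+Y^TA^{-1}Y$ is polynomial and homogeneous of degree one, and \eqref{eq:system} is the required hSBR. No smaller lower block is possible, because $P$ divides its determinant. \qed

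\section{Proof of Theorem \ref{thm:descent}}\label{sec:pfdescent}
Set the additional indeterminates equal to zero and enlarge the extension field to a perfect field $\mathbb K$. Then $P$ has an SDR over $\mathbb K$, so it satisfies (D), a condition that does not depend on the field. For $n\leq3$ we conclude by Theorem \ref{thm:main}(b).

Suppose $\hgt[P]\geq3$. This height is unchanged over $\mathbb K$. The module $\cN(P)$ is the kernel of the $\F[z^2]$-linear map $Q\mapsto(\partial_i\partial_j(PQ))_{i,j}$. Its formation therefore commutes with the faithfully flat extension $\F[z^2]\to\mathbb K[z^2]$, and its projective dimension is unchanged. Theorem \ref{thm:main}(c) over $\mathbb K$ gives $\pd\cN(P)\leq1$. The same theorem over $\F$ then gives the SDR. \qed

\section*{Appendix: Examples on the Hypotheses}

\begin{example}[Four variables]\label{ex:four}
Let $\F$ be perfect and
\[
P=z_1^3+z_2^3+z_3^2+z_1z_2z_4^2.
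\]
Since $\partial_3P=\partial_4P=0$, condition (D) holds. The ideal $[P]=(z_1^2,z_2^2,z_3^2,z_4^2)$ has height $4$. Put $B=\F[z^2]$ and $B'=B[z_1,z_2]$. Multiplication by $P$ and the submodule $\cS\cap R$ both respect the decomposition
\[
R=B'\oplus z_3B'\oplus z_4B'\oplus z_3z_4B'.
\]
So $\cN(P)\cap B'$ is a direct summand of $\cN(P)$. It consists of the elements $\alpha+\beta z_1+\gamma z_2+\delta z_1z_2$, with coefficients in $B$, such that
\[
z_4^2\alpha+z_2^2\beta+z_1^2\gamma+z_3^2\delta=0.
\]
This is the module of relations among the four variables of $B$. By the Koszul resolution it has projective dimension $2$. Hence $P$ has no SDR. Moreover, $\partial_1P/P$ has an SBR and has pole polynomial $P$, so all its SBRs have hidden modes.
\end{example}

\begin{example}[Other characteristics]\label{ex:odd}
Over a field of characteristic different from $2$, the function $z_1/z_2$ has an SBR \cite{EOW26}. Suppose it had one with $\det A_{22}=cz_2$, where $c$ is a nonzero constant. On the line $z_2=0$ we would have $cz_1=-A_{12}(\adj A_{22})A_{21}$. Since $\partial_2\det A_{22}=c$, the symmetric matrix $\adj A_{22}$ has rank exactly one at every geometric point of this line. It therefore equals $\lambda uu^T$ there, with $\lambda$ constant and $u$ a polynomial vector. This makes $z_1$ a constant multiple of a square, which is impossible.
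\end{example}

\begin{example}[Imperfect fields]\label{ex:imperfect}
Let $\F$ have characteristic $2$, let $c\in\F$ be a nonsquare, and put $P=z_1z_2+z_3^2+c$. Then $[P]=R$, condition (D) holds, and over $\F(\sqrt c)$,
\[
P=\det\begin{bmatrix}z_1&z_3+\sqrt c\\z_3+\sqrt c&z_2\end{bmatrix}.
\]
Suppose $A$ is an SDR of $P$ over $\F$. The ideal $\fm=(z_1,z_2,z_3^2+c)$ is maximal and $P\in\fm\setminus\fm^2$. So $A$ has corank one modulo $\fm$, and $\adj A$ is symmetric of rank one modulo $\fm$. It thus has a diagonal entry $Q\notin\fm$. By \eqref{eq:diag}, which does not require $\F$ to be perfect, $Q/P\in\cS$. Hence $\partial_1\partial_2(PQ)=0$. But $\partial_1\partial_2(PQ)\equiv Q\pmod\fm$, a contradiction.
\end{example}

\end{document}
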